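# THE EXACT ORACLE COMPLEXITY OF THE SPARSE PROXIMAL MAPPING UNDER SECOND ORDER MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Hallak showed that the proximal mapping of the $\ell_0$-norm over a nonnegative or absolutely symmetric convex set $B\subseteq\mathbb R^n$ can be computed with $n$ projections, and with $O(\log n)$ projections if $B$ has the second order monotonicity (SOM) property. We determine how far these counts can be lowered when $B$ is accessible only through an oracle that minimizes an arbitrary closed convex function over it. Under SOM, the deterministic worst-case number of calls is exactly $\min\{q:F_{q+2}>n\}$, where $F_q$ is the $q$th Fibonacci number. It becomes exactly $n$ if one unspecified inequality in the definition of SOM may fail, and at least $n-1$ if SOM holds but one coordinate is unpenalized. For penalty weights that are constant on $d$ blocks, we determine the complexity under SOM up to a factor depending only on $d$, also for randomized algorithms. The lower bounds rest on a construction that stores any integer table with convex rows in a SOM set, so that no convex program over the set reads more than one entry.

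## 1. Introduction.

A proximal gradient method for an $\ell_0$-penalized problem over a convex set $B$ solves, at every iteration, a problem of the form

$$\min_{\mathbf u\in B}\Big\{\Phi(\mathbf u)\equiv\sum_{i:\,u_i\ne0}\alpha_i+\tfrac12\|\mathbf u-\mathbf x\|^2\Big\},\tag{1.1}$$

where $\alpha_1,\dots,\alpha_n\ge0$. The problem is convex once the support is fixed. A natural measure of its difficulty is therefore the number of convex programs over $B$ needed to solve it.

Symmetry can make this number small. For nonnegative symmetric and absolutely symmetric sets, Beck and Hallak [2] showed that sorting $\mathbf x$ identifies a best support of each size; see also [4, 8]. In [3] they deduced that, for equal weights, (1.1) can be solved with $n$ projections. They also introduced the SOM property and verified it for boxes, simplices and the $\ell_1$- and $\ell_2$-balls. Under SOM they solved (1.1) by a binary search that uses two projections per step. To our knowledge, these are the best known bounds for the two classes of sets, and no matching lower bound has been published.

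Under SOM, the objective values of the candidate supports form a convex sequence. Such a sequence can be minimized by Fibonacci search, whose optimality among methods that evaluate a unimodal function is due to Kiefer [7] and Johnson [6]; Witzgall [10] treated the maximization of concave functions. These results give no lower bound for (1.1). An algorithm may project points unrelated to $\mathbf x$ or minimize other convex functions, and it receives $n$ real numbers per answer. Moreover, SOM constrains the projections of all points of $\mathbb R^n$, so an answer at one point might reveal much about the others.

Other oracle lower bounds concern different tasks. Garber [5] bounds the number of sparse projections needed for convex minimization, treating the sparse operator as the oracle. Basu, Jiang, Kerger and Molinaro [1] study mixed-integer convex optimization with first-order oracles. As in [1], we multiply a lower bound by using many independent subproblems. We also use the resisting oracle method [9] and Yao's principle [11].

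This paper proves lower bounds for an oracle that minimizes any closed convex function over $B$. The matching upper bounds use only projections of $\mathbf x$. Let $F_1=F_2=1$, $F_{j+2}=F_{j+1}+F_j$, and

$$q(n)=\min\{q\ge1:F_{q+2}>n\}=\log_{(1+\sqrt5)/2}n+O(1)\approx1.44\log_2n.$$

TABLE 1. *Deterministic worst-case number of oracle calls for solving (1.1) over simple symmetric sets.*

| Assumption on $B$ | Weights | Number of calls | Reference |
|---|---|---|---|
| SOM | equal | exactly $q(n)$ | Theorem 5.2 |
| all SOM inequalities except possibly one, of unknown index | equal | exactly $n$ | Theorem 5.3 |
| SOM | equal, except for one zero weight | $n-1$ or $n$ | Theorem 5.4 |
| SOM | constant on blocks of sizes $n_1\le\dots\le n_d$ | $\Theta_d(n_2\cdots n_d\log(n_1+1))$ | Theorem 5.2 |

Thus the roughly $2\log_2n$ projections of [3] can be reduced to $q(n)$ and no further. In the worst case, the advantage of SOM is lost after a single change to the assumption or to the penalty. The orders of magnitude in the first and last rows also hold for randomized algorithms that are allowed an additive error of $1$ on polynomially bounded data (Theorem 5.6). These are bounds over classes of sets. They do not restrict methods that use a formula for one particular set.

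**Paper layout.** Section 2 recalls the SOM property and defines the oracle. Section 3 proves the upper bounds. Section 4, the main part of the paper, constructs the hard sets, and Section 5 derives the lower bounds. The appendix contains the version of the classical Fibonacci adversary that we need.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the unit vectors and $I_1(\mathbf u)$ for the support of $\mathbf u$. The vector $\mathbf x^{(T)}$ agrees with $\mathbf x$ on $T\subseteq[n]$ and vanishes elsewhere. The projection onto $B$ is $P_B$, and $h_B(\mathbf z)=\sup_{\mathbf u\in B}\langle\mathbf z,\mathbf u\rangle$. A sequence $(v_k)$ is *convex at $k$* if $v_{k-1}+v_{k+1}\ge2v_k$, and *convex* if this holds at every interior position.

## 2. Mathematical Preliminaries.

### 2.1. Symmetric Sets and the SOM Property.

DEFINITION 2.1 (simple symmetric sets [3]). *A nonempty closed convex set that is invariant under coordinate permutations is **simple symmetric** if it lies in $\mathbb R^n_+$ (nonnegative case) or is invariant under sign changes (absolutely symmetric case).*

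Put $p_B(\mathbf x)=\mathbf x$ in the first case and $p_B(\mathbf x)=|\mathbf x|$ in the second. Let $B(T)=\{\mathbf u\in B:I_1(\mathbf u)\subseteq T\}$. We assume throughout that $B(T)\neq\emptyset$ for $T\ne\emptyset$, as is needed to define the sparse projection sequence of [3]. The *gain* of $T$ is

$$g_{\mathbf x}(T)=\max_{\mathbf u\in B(T)}\{\langle\mathbf x,\mathbf u\rangle-\tfrac12\|\mathbf u\|^2\}=\tfrac12\|\mathbf x\|^2-\tfrac12\|\mathbf x-P_{B(T)}(\mathbf x)\|^2,$$

with $g_{\mathbf x}(\emptyset)=-\infty$ if $\mathbf 0\notin B$. It depends on $\mathbf x$ only through $\mathbf x^{(T)}$. For a permutation $\sigma$, let $S^\sigma_k=\{\sigma(1),\dots,\sigma(k)\}$.

DEFINITION 2.2 (second order monotonicity [3]). *Let $1\le k\le n-1$. A simple symmetric set $B$ satisfies $\mathrm{SOM}_k$ if*

$$g_{\mathbf x}(S^\sigma_{k-1})+g_{\mathbf x}(S^\sigma_{k+1})\le2g_{\mathbf x}(S^\sigma_k)$$

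*for every $\mathbf x\in\mathbb R^n$ and every $\sigma$ that sorts $p_B(\mathbf x)$ in nonincreasing order. It has the **SOM property** if it satisfies $\mathrm{SOM}_k$ for all such $k$.*

### 2.2. The Convex Oracle.

DEFINITION 2.3 (convex oracle). *The **convex oracle** of $B$ receives a proper closed convex function $\varphi:\mathbb R^n\to(-\infty,\infty]$. It returns the minimizer of $\varphi$ over $B\cap\operatorname{dom}\varphi$ of least norm, or reports that there is no minimizer.*

One call can project any point onto any $B(T)$, test membership in $B$, or minimize a convex loss over $B$ under additional closed convex constraints.

An algorithm is given $\mathbf x$, the weights, the type of symmetry and whether $\mathbf 0\in B$. It learns about $B$ only through adaptive oracle calls, and all other computation is free.

Fix a partition of $[n]$ into blocks $J_1,\dots,J_d$ of positive sizes $n_1,\dots,n_d$. Let $Q(n_1,\dots,n_d)$ be the least number of calls with which a deterministic algorithm solves (1.1) for every SOM set, every $\mathbf x$, and all nonnegative weights that are constant on each block. The setting of [3] is $d=1$.

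## 3. Computing Sparse Prox Vectors.

We first recall Fibonacci search in a form that allows ties.

LEMMA 3.1 (Fibonacci search [6, 7]). *A smallest entry of a convex sequence $v_1,\dots,v_m$ can be located and evaluated with at most $q(m)$ evaluations.*

*Proof.* Pad the sequence with $+\infty$ to length $F_{q(m)+2}-1$. We maintain an open interval containing a minimizer, and an evaluated position that splits the interval into lengths $F_{j+1}$ and $F_j$. One evaluation establishes this for $j=q(m)$.

If $j\ge2$, evaluate the mirror image of that position, so that two positions $i<i'$ are known. If $v_i\le v_{i'}$, make $i'$ the right endpoint. Otherwise make $i$ the left endpoint. By convexity a minimizer remains, and the new lengths are $F_j$ and $F_{j-1}$. At $j=1$, only the evaluated position remains. ∎

LEMMA 3.2. *Let $B$ have the SOM property, let $\sigma$ sort $p_B(\mathbf x)$, and let $i_1,\dots,i_r$ be distinct indices listed in the order of $\sigma$. Then $k\mapsto g_{\mathbf x}(\{i_1,\dots,i_k\})$ is concave on $[r]$.*

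*Proof.* Replace all other components of $\mathbf x$ by $x_{i_r}$. The gains in question do not change, and the new vector has a sorting permutation beginning with $i_1,\dots,i_r$. Apply Definition 2.2. ∎

Fix such a $\sigma$ and let $W(T)=\sum_{i\in T}\alpha_i-g_{\mathbf x}(T)$. Call $T$ *admissible* if it meets each block in an initial segment of that block in the order of $\sigma$. Two nonempty admissible sets belong to the same *chain* if their last elements lie in the same block and the sets agree outside that block. Each chain is ordered by inclusion.

**Algorithm 1** Fibonacci Search for a Sparse Prox Vector

1. Find a permutation $\sigma$ that sorts $p_B(\mathbf x)$.
2. Minimize $W$ along each chain by Fibonacci search.
3. Among the sets found and $\emptyset$, choose a set $T$ with the least value of $W$. Return $P_{B(T)}(\mathbf x)$.

THEOREM 3.3 (upper bound). *If $B$ has the SOM property and the weights are constant on each block, then Algorithm 1 solves (1.1) with at most $\sum_{j=1}^dq(n_j)\prod_{l\ne j}(n_l+1)$ projections.*

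*Proof.* Since the weights are nonnegative, $\min_B\Phi=\frac12\|\mathbf x\|^2+\min_TW(T)$, and $P_{B(T)}(\mathbf x)$ is optimal whenever $T$ minimizes $W$.

Suppose that $i\notin T$ precedes $i'\in T$ in the same block. For $\mathbf u\in B(T)$, move the component $u_{i'}$ to position $i$, giving it the sign of $x_i$ in the absolutely symmetric case. This preserves membership in $B$ and the norm, and does not decrease $\langle\mathbf x,\mathbf u\rangle$. Hence exchanging $i'$ for $i$ does not increase $W$, and some admissible set minimizes $W$.

There are at most $\prod_{l\ne j}(n_l+1)$ chains with last element in $J_j$, each with at most $n_j$ members. If the members of such a chain equal $T'$ outside $J_j$, they are consecutive initial segments of $T'\cup J_j$. Each step adds the same weight, so $W$ is convex along the chain by Lemma 3.2. Lemma 3.1 gives the count. The value $W(\emptyset)$ and the returned vector require no further projection. ∎

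## 4. Sets That Store a Table.

### 4.1. A Sufficient Condition for SOM.

Fix $1\le k\le n-1$. For a vector satisfying

$$z_1\ge\dots\ge z_k\ge0=z_{k+1}=\dots=z_n,\tag{4.1}$$

write $\mathbf z^-=\mathbf z-z_k\mathbf e_k$ and $\mathbf z^+=\mathbf z+z_k\mathbf e_{k+1}$. These operations delete and duplicate the $k$th component.

LEMMA 4.1. *Let $B$ be a compact, absolutely symmetric convex set. If $h_B(\mathbf z^-)+h_B(\mathbf z^+)\le2h_B(\mathbf z)$ whenever (4.1) holds, then $B$ satisfies $\mathrm{SOM}_k$.*

*Proof.* By symmetry, assume that $x_1\ge\dots\ge x_n\ge0$ and that $\sigma$ is the identity. Put $\mathbf u=P_B(\mathbf x^{([k])})$ and $\mathbf z=\mathbf x^{([k])}-\mathbf u$, so that $\langle\mathbf z,\mathbf u\rangle=h_B(\mathbf z)$. Comparing $\mathbf u$ with its images under a sign change and under a transposition gives

$$z_iu_i\ge0,\qquad(z_i-z_j)(u_i-u_j)\ge0.$$

Since $\mathbf z+\mathbf u$ satisfies (4.1), so do both $\mathbf z$ and $\mathbf u$. In particular $\mathbf u\in B([k])$, and $g_{\mathbf x}([k])=h_B(\mathbf z)+\frac12\|\mathbf u\|^2$.

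For every $\mathbf v\in B$,

$$\langle\mathbf z^\pm+\mathbf u^\pm,\mathbf v\rangle-\tfrac12\|\mathbf v\|^2\le h_B(\mathbf z^\pm)+\tfrac12\|\mathbf u^\pm\|^2.$$

We have $\mathbf z^\pm+\mathbf u^\pm\ge\mathbf x^{([k\pm1])}\ge\mathbf 0$, and the gains are attained at nonnegative vectors. Therefore

$$g_{\mathbf x}([k\pm1])\le h_B(\mathbf z^\pm)+\tfrac12\|\mathbf u\|^2\pm\tfrac12u_k^2.$$

Adding the two inequalities proves the claim. ∎

### 4.2. The Construction.

Number the blocks in any order. Put $m=n_d$ and $R=[n_1]\times\dots\times[n_{d-1}]$; for $d=1$, the set $R$ consists of the empty tuple. Fix an integer $H\ge1$. A *table* is a function

$$\tau:R\times[m]\to\{0,1,\dots,H\},$$

and its *rows* are the sequences $\tau(\mathbf r,\cdot)$.

Extend each row to $\{0,\dots,n\}$ by $\tau(\mathbf r,0)=2Hn$ and $\tau(\mathbf r,l)=2H(l-m)$ for $m<l\le n$. The added entries are the same for all tables. Since the original entries lie in $[0,H]$,

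$$\text{every extended row is convex at each }l\in[n-1]\text{ with }l=1\text{ or }l\ge m.\tag{4.2}$$

Let $\theta(\mathbf r,l)=1-\tau(\mathbf r,l)/(2Hn)$. Then $0\le\theta\le1$ and $\theta(\mathbf r,0)=0$. With $\bar r=r_1+\dots+r_{d-1}$, assign to the position $(\mathbf r,l)$ its vector of partial sums

$$\boldsymbol\kappa(\mathbf r,l)=(r_1,\ r_1+r_2,\ \dots,\ \bar r,\ \bar r+l)\in\mathbb Z^d.$$

For $d=1$, this means $\bar r=0$ and $\boldsymbol\kappa=l$. Choose a smooth $\beta:\mathbb R\to[0,1]$ that vanishes outside $(-\frac13,\frac13)$ and has $\beta(0)=1$. Define

$$b_\tau(\mathbf y)=\sum_{\mathbf r\in R}\sum_{l=1}^n\theta(\mathbf r,l)\prod_{j=1}^d\beta\big(y_j-\kappa_j(\mathbf r,l)\big),\qquad\mathbf y\in\mathbb R^d.$$

The summands have disjoint supports, so $0\le b_\tau\le1$.

We next define smooth counters of large components. For $j\in[d]$ let

$$s_j=\frac{d+1-j}{d},\qquad E_j=\Big[s_j-\frac2{3d},\ s_j-\frac1{3d}\Big].$$

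Choose smooth even functions $\chi_1,\dots,\chi_d,a:\mathbb R\to[0,1]$, depending only on $d$, such that

- $\chi_j(t)=0$ for $0\le t\le\min E_j$, and $\chi_j(t)=1$ for $t\ge\max E_j$;
- $a=1$ on $E_1\cup\dots\cup E_d$, and $a(0)=a(s_1)=\dots=a(s_d)=0$.

With $\boldsymbol\chi=(\chi_1,\dots,\chi_d)$, set $\boldsymbol\nu(\mathbf w)=\sum_{i=1}^n\boldsymbol\chi(w_i)$ and $A(\mathbf w)=\sum_{i=1}^na(w_i)$. Define

$$\Psi_\circ(\mathbf w)=\tfrac12\|\mathbf w\|^2-\gamma A(\mathbf w)^2,\qquad\Psi_\tau(\mathbf w)=\Psi_\circ(\mathbf w)+\gamma\,b_\tau(\boldsymbol\nu(\mathbf w)).$$

To choose $\gamma$, note that

$$\nabla^2(A^2)=2\nabla A\nabla A^T+2A\nabla^2A,$$

$$\nabla^2(b_\tau\circ\boldsymbol\nu)=\sum_{j,j'}(\partial_j\partial_{j'}b_\tau)\nabla\nu_j\nabla\nu_{j'}^T+\sum_j(\partial_jb_\tau)\nabla^2\nu_j.$$

The Hessians of $A$ and $\nu_j$ are diagonal, and $0\le A\le n$. All first and second partial derivatives of $A$, $\nu_j$ and $b_\tau$ are bounded in terms of $d$ alone. Hence the spectral norms of the two displayed matrices have sum at most $C_dn$, where $C_d\ge1$ depends only on $d$. We take $\gamma=1/(C_dn)$, which gives

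$$\mathbf 0\preceq\nabla^2\Psi_\circ\preceq2\mathbf I,\qquad\mathbf 0\preceq\nabla^2\Psi_\tau\preceq2\mathbf I.\tag{4.3}$$

DEFINITION 4.2 (the set of a table). *The set associated with $\tau$ is*

$$B_\tau=\{\mathbf u\in\mathbb R^n:\langle\mathbf u,\mathbf w\rangle\le n+\Psi_\tau(\mathbf w)\text{ for all }\mathbf w\in[-1,1]^n\}.$$

*The set $B_\circ$ is defined in the same way from $\Psi_\circ$.*

For $\gamma=0$, this would be a sublevel set of the Huber loss. The term $b_\tau$ stores the table. The term $-A^2$ provides slack in the SOM inequalities on the intervals $E_j$, where a component is only partly counted.

LEMMA 4.3. *The set $B_\tau$ is compact, convex and absolutely symmetric, and*

$$\{\mathbf u:\|\mathbf u\|_1\le n\}\subseteq B_\circ\subseteq B_\tau\subseteq\{\mathbf u:\|\mathbf u\|_1\le3n\}.$$

*Moreover, $h_{B_\tau}(\mathbf w)\le n+\Psi_\tau(\mathbf w)$ on $[-1,1]^n$, with equality if $\|\mathbf w\|_\infty=1$.*

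*Proof.* The set $B_\tau$ is an intersection of closed half-spaces, and $\Psi_\tau$ is invariant under permutations and sign changes. The function $\Psi_\circ$ is convex and even and vanishes at $\mathbf 0$. Hence $0\le\Psi_\circ\le\Psi_\tau\le n/2+1$ on the cube, which gives the inclusions. The upper bound on $h_{B_\tau}$ holds by definition.

Let $\mathbf w$ be in the cube with $|w_i|=1$, and put $t=n+\Psi_\tau(\mathbf w)-\langle\nabla\Psi_\tau(\mathbf w),\mathbf w\rangle$. By (4.3),

$$0\le\Psi_\tau(\mathbf 0)\le\Psi_\tau(\mathbf w)-\langle\nabla\Psi_\tau(\mathbf w),\mathbf w\rangle+\|\mathbf w\|^2\le t.$$

For $\mathbf u=\nabla\Psi_\tau(\mathbf w)+tw_i\mathbf e_i$ and any $\mathbf w'$ in the cube, convexity gives

$$\langle\mathbf u,\mathbf w'\rangle\le\langle\nabla\Psi_\tau(\mathbf w),\mathbf w'\rangle+t\le n+\Psi_\tau(\mathbf w').$$

Thus $\mathbf u\in B_\tau$. Both inequalities are equalities at $\mathbf w'=\mathbf w$. ∎

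THEOREM 4.4 (convex rows $\Rightarrow$ SOM). *Let $1\le k\le n-1$. Suppose that $\tau(\mathbf r,\cdot)$ is convex at $k-\bar r$ for every $\mathbf r\in R$ with $2\le k-\bar r\le m-1$. Then $B_\tau$ satisfies $\mathrm{SOM}_k$. In particular, $B_\tau$ has the SOM property if all rows of $\tau$ are convex.*

*Proof.* We verify the condition of Lemma 4.1. Let $\mathbf z\ne\mathbf 0$ satisfy (4.1). By homogeneity, assume $z_1=1$. By Lemma 4.3, it suffices to show that

$$\Delta\equiv\Psi_\tau(\mathbf z^-)+\Psi_\tau(\mathbf z^+)-2\Psi_\tau(\mathbf z)\le0.$$

Put $t=z_k$ and $\mathbf y=\boldsymbol\nu(\mathbf z)$. Then

$$\|\mathbf z^\pm\|^2=\|\mathbf z\|^2\pm t^2,\qquad A(\mathbf z^\pm)=A(\mathbf z)\pm a(t),\qquad\boldsymbol\nu(\mathbf z^\pm)=\mathbf y\pm\boldsymbol\chi(t).$$

Consequently $\Delta=\gamma(\delta-2a(t)^2)$, where

$$\delta=b_\tau(\mathbf y-\boldsymbol\chi(t))+b_\tau(\mathbf y+\boldsymbol\chi(t))-2b_\tau(\mathbf y).$$

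The following four cases cover all values of $t$.

- **$t$ belongs to some $E_j$.** Then $a(t)=1$ and $\delta\le2$.
- **$t<\min E_d$.** Then $\boldsymbol\chi(t)=\mathbf 0$, so $\delta=0$.
- **$d\ge2$ and $t>\max E_{d-1}$.** All nonzero components of $\mathbf z$ and $\mathbf z^\pm$ are at least $t$, so $\nu_{d-1}=\nu_d$ at these three points. Every summand of $b_\tau$ has $\kappa_d-\kappa_{d-1}\ge1$ and therefore vanishes there. Thus $\delta=0$.
- **$t>\max E_d$, and either $d=1$ or $t<\min E_{d-1}$.** Then $\boldsymbol\chi(t)=(0,\dots,0,1)$ and $y_d=k$. The product $\rho=\prod_{j<d}\beta(y_j-r_1-\dots-r_j)$ is nonzero for at most one $\mathbf r\in R$. If there is no such $\mathbf r$, then $\delta=0$. Otherwise $\bar r\le k-1$; for $d\ge2$ this follows from $y_{d-1}\le k-1$. Hence $l=k-\bar r\in[n-1]$, and
$$\delta=\rho\,\big(\theta(\mathbf r,l-1)+\theta(\mathbf r,l+1)-2\theta(\mathbf r,l)\big).$$
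This is nonpositive by the hypothesis and (4.2).

In every case $\Delta\le0$. ∎

### 4.3. What a Convex Program Reveals.

The sets $B_\tau$ differ from $B_\circ$ in separate regions, one for each entry. The next proof shows that a convex objective can improve on its optimum over $B_\circ$ in only one of them.

THEOREM 4.5 (one call reads one entry). *For every proper closed convex $\varphi$ there is a position $(\mathbf r,l)\in R\times[m]$, independent of $\tau$, such that the answer of the convex oracle of $B_\tau$ to $\varphi$ is determined by $\varphi$ and $\tau(\mathbf r,l)$.*

*Proof.* For $(\mathbf r,l)\in R\times[n]$, define the cell

$$U_{\mathbf r,l}=\{\mathbf w\in[-1,1]^n:\|\boldsymbol\nu(\mathbf w)-\boldsymbol\kappa(\mathbf r,l)\|_\infty<\tfrac13\}.$$

The cells are pairwise disjoint and relatively open in the cube. On $U_{\mathbf r,l}$, the function $\Psi_\tau$ depends on the table only through $\tau(\mathbf r,l)$. On the remainder $Z$ of the cube, $\Psi_\tau=\Psi_\circ$. Thus every $B_\tau$ is contained in the convex set

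$$D=\{\mathbf u:\langle\mathbf u,\mathbf w\rangle\le n+\Psi_\circ(\mathbf w)\text{ for all }\mathbf w\in Z\}.$$

For $\mathbf u\in D\setminus B_\circ$, consider the constraints of $B_\circ$ that $\mathbf u$ violates:

$$V(\mathbf u)=\{\mathbf w\in[-1,1]^n:\langle\mathbf u,\mathbf w\rangle>n+\Psi_\circ(\mathbf w)\}.$$

This set is nonempty and disjoint from $Z$, and it is convex by (4.3). Being connected, it lies in a single cell, whose index we call the *label* of $\mathbf u$. A constraint violated by $\mathbf u$ is also violated by all nearby points. Hence the label is locally constant on $D\setminus B_\circ$.

Suppose that the oracle of $B_\circ$ answers $\varphi$ with $\mathbf u^\circ$. Let

$$C=\{\mathbf u:\varphi(\mathbf u)<\varphi(\mathbf u^\circ)\}\cup\{\mathbf u:\varphi(\mathbf u)\le\varphi(\mathbf u^\circ),\ \|\mathbf u\|<\|\mathbf u^\circ\|\}.$$

Both sets in this union are convex, and a strict convex combination of a point from each lies in the first. So $C$ is convex. If instead the oracle reports no minimizer, then $B_\circ\cap\operatorname{dom}\varphi=\emptyset$ by compactness, and we let $C=\operatorname{dom}\varphi$. In both cases $C$ is convex, disjoint from $B_\circ$ and independent of $\tau$.

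Recall that $B_\circ\subseteq B_\tau$. If $B_\tau\cap C=\emptyset$, the oracles of $B_\tau$ and $B_\circ$ give the same answer. Otherwise the answer for $B_\tau$ lies in $C$, so it is the least-norm minimizer of $\varphi$ over $B_\tau\cap C$. The answer is therefore determined by $\varphi$ and $B_\tau\cap C$.

The set $C\cap D$ is a convex subset of $D\setminus B_\circ$, so all its points have the same label $(\mathbf r,l)$. (If it is empty, choose any label.) Since $\Psi_\tau\ge\Psi_\circ$, these points satisfy every constraint of $B_\tau$ indexed outside $U_{\mathbf r,l}$. Hence

$$B_\tau\cap C=\{\mathbf u\in C\cap D:\langle\mathbf u,\mathbf w\rangle\le n+\Psi_\tau(\mathbf w)\text{ for all }\mathbf w\in U_{\mathbf r,l}\},$$

which depends only on $\tau(\mathbf r,l)$. If $l>m$, this entry is the same for all tables, and any position in $R\times[m]$ will do. ∎

### 4.4. What a Sparse Prox Vector Reveals.

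Define $\mathbf v\in\mathbb R^n$ by $v_i=s_j$ for $i\in J_j$, and take the input

$$\mathbf x=M\mathbf v,\qquad\alpha_i=\tfrac12Mv_i^2,\qquad M=12Hn^3/\gamma.\tag{4.4}$$

It does not depend on $\tau$, and the weights are positive and constant on each block. Call $\mathbf u\in B$ *1-optimal* if $\Phi(\mathbf u)\le\min_B\Phi+1$. Let $\tau^*$ be the least entry of $\tau$ on $R\times[m]$.

LEMMA 4.6. *For the input (4.4) there is a constant $c$, independent of $\tau$, such that every 1-optimal $\mathbf u\in B_\tau$ satisfies*

$$\tau^*=\Big\lfloor\frac{\Phi(\mathbf u)-c}{6n^2}\Big\rfloor.$$

*If $J_d=\{n\}$, the same holds, with another constant, when $\alpha_n$ is replaced by $0$.*

*Proof.* For every $T\subseteq[n]$ we have $A(\mathbf v^{(T)})=0$ and $\nu_j(\mathbf v^{(T)})=|T\cap(J_1\cup\dots\cup J_j)|$. Therefore

$$\Psi_\tau(\mathbf v^{(T)})=\tfrac12\|\mathbf v^{(T)}\|^2+\gamma\theta_T,$$

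where $\theta_T=\theta(|T\cap J_1|,\dots,|T\cap J_d|)$ if $T$ meets every block, and $\theta_T=0$ otherwise. The largest value of $\theta_T$ is $1-\tau^*/(2Hn)$.

Put $c=\frac12\|\mathbf x\|^2-M(n+\gamma)$. For $\mathbf u\in B_\tau$ and $T=I_1(\mathbf u)$,

$$\begin{aligned}\Phi(\mathbf u)&=\tfrac12\|\mathbf x\|^2+M\big(\tfrac12\|\mathbf v^{(T)}\|^2-\langle\mathbf v^{(T)},\mathbf u\rangle\big)+\tfrac12\|\mathbf u\|^2\\&\ge\tfrac12\|\mathbf x\|^2-M(n+\gamma\theta_T)\ \ge\ c+6n^2\tau^*.\end{aligned}$$

Conversely, take a set $T$ that meets every block and maximizes $\theta_T$. Then $\|\mathbf v^{(T)}\|_\infty=s_1=1$, so Lemma 4.3 provides $\mathbf u\in B_\tau$ with $\langle\mathbf v^{(T)},\mathbf u\rangle=n+\Psi_\tau(\mathbf v^{(T)})$. By convexity and absolute symmetry, $\mathbf u^{(T)}\in B_\tau$. Its support lies in $T$ and its norm is at most $3n$, so

$$\Phi(\mathbf u^{(T)})\le c+6n^2\tau^*+\tfrac92n^2.$$

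Since $\frac92n^2+1<6n^2$, the formula follows.

If $J_d=\{n\}$ and $\alpha_n=0$, use $T=I_1(\mathbf u)\cup\{n\}$ in the lower estimate. The set $T$ in the upper estimate already contains $n$. Both estimates then hold with $c$ decreased by $Mv_n^2/2$. ∎

COROLLARY 4.7 (reduction to table lookup). *Suppose that an algorithm finds a 1-optimal point for an input of Lemma 4.6 with at most $N$ oracle calls, on $B_\tau$ for every $\tau$ in some family of tables. Then $\tau^*$ can be computed on that family by reading at most $N$ entries. For randomized algorithms, the probability of success does not decrease.*

*Proof.* Simulate each call with one lookup by Theorem 4.5. Then evaluate $\Phi$ at the output, which requires no access to $B_\tau$, and apply Lemma 4.6. ∎

## 5. Lower Bounds.

### 5.1. Optimality of Fibonacci Search.

Call a sequence *steep* if its entries belong to $\{2,4,8,\dots\}$ and it strictly decreases up to its minimizer and strictly increases afterwards. Each interior entry then has a neighbor at least twice as large. Hence a steep sequence is convex, and it remains convex if its smallest entry is replaced by $0$ or $1$.

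The following form of the classical adversary argument is proved in Appendix A.

LEMMA 5.1. *For every $m\ge1$ there are a finite family of steep sequences of length $m$ and a strategy for answering lookups with the following property. After at most $q(m)-1$ lookups, the answers agree with a member of the family whose minimizer has not been read.*

THEOREM 5.2 (complexity under SOM). *For all block sizes,*

$$\max_{j\in[d]}\ q(n_j)\prod_{l\ne j}n_l\ \le\ Q(n_1,\dots,n_d)\ \le\ \sum_{j=1}^dq(n_j)\prod_{l\ne j}(n_l+1).$$

*In particular, for equal weights, $Q(n)=q(n)$ for every $n\ge1$. If $n_1\le\dots\le n_d$, then $Q(n_1,\dots,n_d)=\Theta_d(n_2\cdots n_d\log(n_1+1))$.*

*Proof.* The upper bound is Theorem 3.3. Since the blocks in Section 4 may be numbered in any order, it suffices to prove $Q\ge|R|\,q(m)$. Let $H$ bound the entries of the family in Lemma 5.1. By Theorem 4.4 and Corollary 4.7, it is enough to show that computing $\tau^*$ for tables with convex rows takes $|R|\,q(m)$ lookups.

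Run the strategy of Lemma 5.1 separately in each row. When a row receives its $q(m)$th lookup, fix a member of the family consistent with the earlier answers, and answer according to it from then on.

Suppose that the algorithm stops after fewer than $|R|\,q(m)$ lookups. Then some row has received at most $q(m)-1$ of them. Complete all rows to consistent steep sequences, with the minimizer of this row unread. Replacing that entry by $0$ or by $1$ gives two tables with convex rows. Both agree with all the answers, but their least entries differ. The algorithm therefore fails on one of them.

For the last assertion, the two bounds differ by a factor of at most $d2^{d-1}$. Moreover $q(m)=\Theta(\log(m+1))$, and $\log(m+1)/m$ decreases in $m$. ∎

### 5.2. Two Changes That Force a Linear Number of Calls.

We first weaken the assumption on the set.

THEOREM 5.3 (one missing inequality). *Consider the simple symmetric subsets of $\mathbb R^n$ that satisfy $\mathrm{SOM}_k$ for all but at most one $k$, where the exceptional index is not given to the algorithm. For equal weights, the deterministic worst-case number of calls needed to solve (1.1) over this class is exactly $n$.*

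*Proof.* Projecting onto $B(S^\sigma_1),\dots,B(S^\sigma_n)$ suffices, as in [3].

For the lower bound take $d=1$ and $H=2^n$. For $z\in[n]$ and $t\in\{0,1\}$, consider the table with $\tau(z)=t$ and $\tau(l)=2^l$ for $l\ne z$. We have $\tau(k+1)\ge2\tau(k)$ unless $k=z-1$. By Theorem 4.4, $B_\tau$ satisfies $\mathrm{SOM}_k$ for every $k\ne z-1$.

Answer each lookup of a position $l$ by $2^l$. After fewer than $n$ lookups, some position $z$ is unread, and both $\tau^*=0$ and $\tau^*=1$ remain possible. Apply Corollary 4.7. ∎

Next we keep the SOM property and exempt one variable from the penalty, as is customary for an intercept.

THEOREM 5.4 (one unpenalized coordinate). *Let $n\ge2$, and consider weights with $\alpha_1=\dots=\alpha_{n-1}>0$ and $\alpha_n=0$. Over SOM sets, $n$ projections suffice to solve (1.1), and every deterministic algorithm needs at least $n-1$ oracle calls in the worst case.*

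*Proof.* Adding $n$ to a set does not increase $W$. By the proof of Theorem 3.3, it is therefore enough to examine the $n$ admissible sets containing $n$.

For the lower bound take $J_1=[n-1]$, $J_2=\{n\}$ and $H=1$. A table has $n-1$ rows of length one, so every $B_\tau$ has the SOM property. Finding the least of $n-1$ arbitrary bits requires reading all of them in the worst case. Apply Corollary 4.7 with the second input of Lemma 4.6. ∎

REMARK 5.5. Theorem 5.4 separates general SOM sets from sets defined by a separable constraint. Let $B=\{\mathbf u:\sum_i\psi(u_i)\le1\}$, where $\psi:\mathbb R\to\mathbb R$ is even and convex and $\psi(0)=0$. Lagrangian duality gives

$$g_{\mathbf x}(T)=\min_{\mu\ge0}\Big\{\mu+\sum_{i\in T}\max_{s\ge0}\big(|x_i|s-\tfrac12s^2-\mu\psi(s)\big)\Big\}.$$

Each summand is nondecreasing in $|x_i|$. Along the $n$ admissible sets containing $n$, the gain is thus a minimum of concave sequences. For such sets, $q(n)$ projections still suffice.

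### 5.3. Randomized and Approximate Algorithms.

The exact count in Theorem 5.2 uses tables with very large entries. Its order of magnitude requires neither large data nor determinism.

THEOREM 5.6 (randomized lower bound). *Suppose that a randomized algorithm makes at most $N$ oracle calls and returns a 1-optimal point with probability at least $3/4$ whenever*

- *$B$ is an absolutely symmetric SOM set lying between the $\ell_1$-balls of radii $n$ and $3n$;*
- *the weights are constant on each block, and all $x_i$ and $\alpha_i$ lie in $(0,24C_dn^6]$.*

*Then*

$$N\ \ge\ \frac1{12}\max_{j\in[d]}\ \log_2(n_j+1)\prod_{l\ne j}n_l.$$

*Proof.* As before, it suffices to treat $j=d$. Let $p=\lfloor\log_4m\rfloor$. Independently for each row $\mathbf r$, draw integer intervals

$$[4^p]=K_0\supset K_1\supset\dots\supset K_p,$$

where $K_{i+1}$ is the second or the third quarter of $K_i$ with equal probability. Independently, choose a uniform row $\mathbf r^*$ and a uniform bit $t_{\mathbf r^*}\in\{0,1\}$. Put $t_{\mathbf r}=2$ for the other rows, and define

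$$\tau(\mathbf r,l)=\max\Big\{t_{\mathbf r},\ \max_{0\le i\le p}2^{p+1-i}\operatorname{dist}(l,K_i)\Big\}.$$

The rows are convex, and the entries are integers bounded by $H=2m^2$. By Lemma 4.3 and Theorem 4.4, the sets $B_\tau$ and the input (4.4) satisfy the hypotheses. The inner maximum is $0$ at the single point of $K_p$ and at least $2$ elsewhere, so $\tau^*=t_{\mathbf r^*}$. By Corollary 4.7 and averaging, some deterministic procedure making at most $N$ lookups finds this bit with probability at least $3/4$.

If $l\notin K_i$, then $\tau(\mathbf r,l)$ is determined by $K_0,\dots,K_{\min\{i+1,p\}}$. Indeed, $t_{\mathbf r}$ does not affect the maximum, and for $i+1<i'\le p$,

$$\operatorname{dist}(l,K_{i'})\le\operatorname{dist}(l,K_{i+1})+|K_{i+1}|\le2\operatorname{dist}(l,K_{i+1}).$$

So the term with index $i'$ is at most the term with index $i+1$.

Regard $K_1,\dots,K_p,t_{\mathbf r}$ as the $p+1$ secrets of a row, to be disclosed in this order. At a lookup of $(\mathbf r,l)$, disclose secrets until some known interval misses $l$ or the list is exhausted. If $K_i$ is the first interval missing $l$ and $i<p$, also disclose $K_{i+1}$, unless it is already known. The disclosed secrets determine the answer.

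Given everything disclosed earlier, a new interval contains $l$ with probability at most $1/2$. A lookup therefore discloses at most two new intervals in expectation up to and including the first miss, and at most one further secret.

Consider the reference run with the same intervals and all $t_{\mathbf r}=2$. It discloses at most $3N$ secrets in expectation, so it reaches $t_{\mathbf r}$ in at most $3N/(p+1)$ rows in expectation. This run is independent of $\mathbf r^*$ and of the hidden bit, and the actual run agrees with it until $t_{\mathbf r^*}$ is disclosed. Hence the bit is disclosed with probability

$$\pi\le\frac{3N}{(p+1)|R|}.$$

If it is not disclosed, the output is correct with probability at most $1/2$. Thus $3/4\le\pi+(1-\pi)/2$, which gives $N\ge(p+1)|R|/6$. Finally, $p+1\ge\frac12\log_2(m+1)$. ∎

## Appendix A. The Fibonacci Adversary.

*Proof of Lemma 5.1.* The case $m=1$ is trivial. Otherwise let $p=q(m)-1\ge1$, so that $m\ge F_{p+2}$. By appending arbitrary lookups, we may assume that exactly $p$ are made. We first answer with real numbers.

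The strategy maintains integers $0\le i_-<i_0<i_+\le m+1$. Values are assigned to $i_0$ and to all positions of $[m]$ outside $(i_-,i_+)$. The assigned values strictly decrease up to $i_0$ and strictly increase afterwards, and every position read so far is assigned. The first lookup defines $i_0$, with $i_-=0$ and $i_+=m+1$.

An unassigned position $i\in(i_0,i_+)$ can be treated in either of two ways. The case $i\in(i_-,i_0)$ is symmetric.

- **Reject $i$.** Assign increasing values to $i,\dots,i_+-1$, above the value at $i_0$ and below the value at $i_+$, if there is one. Set $i_+\leftarrow i$.
- **Accept $i$.** Assign decreasing values to $i_-+1,\dots,i_0-1$, above the value at $i_0$ and below the value at $i_-$, if there is one. Give $i$ a value below that at $i_0$. Set $(i_-,i_0)\leftarrow(i_0,i)$.

Call $i_0-i_-$ and $i_+-i_0$ the *gaps*. A state is *$j$-wide* if its larger gap exceeds $F_{j+1}$ or its smaller gap exceeds $F_j$. After the first lookup, the gaps have sum $m+1>F_{p+1}+F_p$, so the state is $p$-wide.

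Suppose that the state is $j$-wide with $j\ge2$. We show that the next lookup can be answered so that the state is $(j-1)$-wide. This is immediate if the position is already assigned, so assume that it lies inside one gap. If the other gap exceeds $F_j$, reject the position, which preserves that gap. Otherwise the gap containing the position exceeds $F_{j+1}=F_j+F_{j-1}$. Accepting splits it into the two new gaps, of which the larger exceeds $F_j$ or the smaller exceeds $F_{j-1}$.

After $p$ lookups the state is $1$-wide, so some gap exceeds $1$ and some position is unassigned. Accept such a position, and then reject unassigned positions until none remains. The resulting sequence is strictly unimodal, agrees with the answers, and has an unread minimizer.

Make all choices by a fixed rule. There are finitely many sequences of $p$ lookups, so only finitely many real values occur in the completed sequences. Replace the $k$th smallest of these values by $2^k$, both in the answers and in the sequences. This gives the required finite family of steep sequences. ∎
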